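# The Best Elimination Algorithm for Every Number of Arms and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples needed, in the worst case, to find an $\epsilon$-best arm among $n$ arms with confidence $1-\delta$. Hassidim, Kupfer and Singer showed that for elimination algorithms this number approaches $\frac{n}{2\epsilon^2}\log\frac1\delta$ when $\epsilon,\delta$ are small and $n$ is large in terms of them. We find the exact constant for every $n$ and every number $r$ of rounds. We also prove matching bounds for all $r$-round algorithms as $n$ grows. In detail:

- For every $n\ge2$, the best elimination algorithm uses $(1+o(1))\frac{\kappa_n}{2\epsilon^2}\log\frac1\delta$ samples as $\epsilon,\delta\to0$, with $\kappa_n$ given in closed form. It equals $2n$ for $n\le8$ and grows as $n+\sqrt n\log n+O(\sqrt n)$.
- With a fixed number $r\ge2$ of rounds the constant is $n+(2r-1+o(1))\,n^{r/(2r-1)}$, whether or not the algorithm is an elimination algorithm.
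- For large $n$ and small $\epsilon,\delta$, with no relation between them, the optimal cost of $r\ge2$ rounds is $(1+o(1))\frac{n}{2\epsilon^2}\big(\sqrt{\log(1/\delta)}+\sqrt{\ell_r(n)}\big)^2$, where $\ell_r$ is the $r$-fold iterated logarithm.

## 1 INTRODUCTION

We are given a set $A$ of $n\ge2$ arms. Each pull of arm $a$ returns an independent reward from an unknown distribution on $[0,1]$ with mean $\mu(a)$. Let $a^\star$ be an arm of largest mean. An algorithm *$(\epsilon,\delta)$-learns a best arm* if, on every instance, its output $o$ satisfies $\mu(a^\star)-\mu(o)\le\epsilon$ with probability at least $1-\delta$. Its *sample complexity* is the largest number of pulls it can make. Throughout, $\epsilon,\delta\in(0,1)$, logarithms are natural, and $L=\log\frac1\delta$.

The optimal order is $nL/\epsilon^2$, by Even-Dar, Mannor and Mansour [6] and Mannor and Tsitsiklis [15]. Hassidim, Kupfer and Singer [10] found the constant for many arms. Their main theorem gives sample complexity $(1+\lambda)\frac{nL}{2\epsilon^2}$ when $\delta<\delta_0(\lambda)$ and $n>1/\delta$. They match it with a lower bound for elimination algorithms, valid for small $\epsilon,\delta$ once $n$ is large in terms of both. For arbitrary $n$ their upper bound is $18nL/\epsilon^2$.

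An algorithm has *$r$ rounds* if its pulls form at most $r$ batches, each chosen before any of its rewards is seen. It is an *elimination algorithm* if in each round it pulls all surviving arms equally often and then permanently discards some of them, possibly none. It outputs the last survivor. Batch sizes and discards may be randomized and may depend on all the data so far. With $r=\infty$ this is the class studied in [10].

We write $N_r(n,\epsilon,\delta)$ for the least sample complexity of an $r$-round algorithm, and $N_r^{\rm el}(n,\epsilon,\delta)$ for that of an $r$-round elimination algorithm. The results of [10] describe $N_\infty^{\rm el}$ in one limit, and leave the following question open.

> *What is the best elimination algorithm for a given number of arms and rounds, and can another algorithm do better in as many rounds?*

**Main contribution.** We analyze one rank-based algorithm by following the *average* empirical mean of its survivors. Discarding the worst arms can only raise this average. Between discards it is stable, because it is an average over many arms. This gives a sharp tail bound for every elimination schedule, and leads to three results.

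1. **The exact constant for every $n$ and $r$** (Theorems 1 and 3). The limit of $2\epsilon^2N_r^{\rm el}/L$ as $\epsilon,\delta\to0$ exists and equals the value $\kappa_{n,r}$ of the explicit minimization (2). For unlimited rounds it is $\kappa_n=2n$ when $n\le8$, and for $n\ge8$ it is
$$\kappa_n=\Bigg(\sqrt{(n-m)\Big(1+\frac1m\Big)}+1+\sum_{k=3}^m\frac1{\sqrt{k(k-1)}}\Bigg)^2,\tag{1}$$
where $m$ is the largest integer with $m(m+1)\le n+1$. For example, $\kappa_{100}\approx157.9$. Uniform sampling attains the optimal constant exactly when $n\le8$.

2. **Elimination is optimal to second order in any fixed number of rounds** (Theorem 4). For fixed $r\ge2$ we have $\kappa_{n,r}=n+(2r-1+o(1))n^{r/(2r-1)}$. No $r$-round algorithm of any kind improves either term.

3. **The leading term for every relation between $n$ and $\delta$** (Theorems 2 and 5). Let $\ell_0(x)=x$ and $\ell_{j+1}(x)=\max\{1,\log\ell_j(x)\}$, and put $\ell_\infty=1$. As $n\to\infty$ and $\epsilon,\delta\to0$, uniformly in $r\ge2$, both $N_r$ and $N_r^{\rm el}$ equal
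$$(1+o(1))\frac n{2\epsilon^2}\Big(\sqrt L+\sqrt{\ell_r(n)}\Big)^2 .$$
The upper bound holds for every $\epsilon$.

The case $r=\infty$ of the third result contains the main theorem and the lower bound of [10]. It needs neither $n>1/\delta$ nor the restriction to elimination. For finite $r$, it shows that their bound is attainable exactly when $\ell_r(n)=o(L)$. At $\delta=1/\log n$, for instance, three rounds attain it, while two rounds cost four times as much.

As in [10], our lower bounds are for small $\epsilon$. For fixed $n$, we do not claim that $\kappa_n$ is optimal outside the class of elimination algorithms.

### 1.1 Related work

**Elimination algorithms.** Discarding the empirically worst arms at preset times is a standard design. It underlies Median Elimination [6], Successive Rejects [2], Sequential Halving [13], the general schedules of [17], and the algorithms of [10]. Our algorithm is of this kind. The new parts are its exact worst-case analysis and the resulting schedules.

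**Limited rounds.** Iterated logarithms appear in the trade-offs between rounds and samples of Goyal and Saks [9], Agarwal et al. [1] and Cohen-Addad et al. [4]. Jin et al. [12] give such algorithms for the PAC problem. These results are up to constant factors, so they do not identify the leading constant, the cross term $2\sqrt{L\ell_r(n)}$, or the term $n^{r/(2r-1)}$. Our Lemma 3 is a version of the tower-growth arguments in [1, 9]. Xing and Fellouris [18] construct first-order optimal multistage tests for two hypotheses with very unequal error probabilities.

**Instance-based analysis.** Garivier and Kaufmann [7] and Degenne and Koolen [5] determine the optimal *expected* sample size on a fixed instance as $\delta\to0$. A bound that holds on every run makes the problem one of fixed budget, which behaves differently; see [8, 11, 14]. Those works concern identification of the exact best arm.

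**Techniques.** The reverse martingale in Lemma 1 comes from the analysis of sampling without replacement [3, 16]. Changing measure to rewards whose means vary from batch to batch, as in Lemma 2, follows an idea of Komiyama, Tsuchiya and Honda [14]. We supply explicit choices of these means that give matching bounds.

### 1.2 Paper organization

Section 2 presents the algorithm and analyzes it for an arbitrary schedule. Section 3 chooses the schedules, and Section 4 gives the lower bounds. Appendix A derives formula (1), and Appendix B proves the lower bound for many arms.

## 2 SCHEDULED ELIMINATION

### 2.1 Schedules

An *$r$-round schedule* consists of integers $n=b_0>b_1\ge\dots\ge b_r=1$ and reals $0<w_1\le\dots\le w_r$. Here $b_j$ is the number of arms kept after round $j$. Up to rounding, $w_j$ is the total number of pulls each of them has received. Put $w_0=0$ and $w_{r+1}=\infty$, and define
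$$C=\sum_{j=1}^r b_{j-1}(w_j-w_{j-1}),\qquad V=\frac1{w_1}+\sum_{j=1}^r\frac1{b_j}\Big(\frac1{w_j}-\frac1{w_{j+1}}\Big).$$
The quantity $C$ is the cost of the schedule, and $V$ will play the role of a variance. Their product does not change when all the $w_j$ are multiplied by a common factor. Let
$$\kappa_{n,r}=\min\{CV:\ r\text{-round schedules}\},\qquad \kappa_n=\kappa_{n,\infty}=\inf_r\kappa_{n,r}.\tag{2}$$
The minimum exists because, with $w_1=1$, we have $CV\ge w_r$. It is nonincreasing in $r$, since the last entry of a schedule can be repeated.

> **Algorithm 1: Scheduled Elimination**
>
> **Input:** arms $A_0=A$ and a schedule $(b,w)$.
>
> For $j=1,\dots,r$:
>
> 1. Pull every arm of $A_{j-1}$ until it has $m_j=\lceil w_j\rceil+1$ pulls in total.
> 2. Let $A_j$ be the $b_j$ arms of $A_{j-1}$ with the largest empirical means over all their pulls.
>
> **Output:** the arm $o$ in $A_r$.

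**Sample complexity.** Rounding adds at most two pulls per arm, so the algorithm makes at most $C+2n$ pulls.

### 2.2 Approximation and Confidence

Draw an infinite sequence of rewards for every arm in advance. Let $\hat\mu_a(t)$ be the mean of the first $t$ rewards of arm $a$. Set $m_{r+1}=\infty$ and $\hat\mu_a(\infty)=\mu(a)$. For $1\le j\le r$ define
$$\xi_{a,j}=\hat\mu_a(m_j)-\hat\mu_a(m_{j+1}),\qquad D_j=\max_{\substack{S\subseteq A\setminus\{a^\star\}\\|S|=b_j}}\frac1{b_j}\sum_{a\in S}\xi_{a,j},\qquad U_j=D_j-\xi_{a^\star,j}.$$

**Claim 1.** *If $a^\star$ is discarded in round $J$, then $\mu(a^\star)-\mu(o)\le\sum_{j=J}^rU_j$.*

*Proof.* Let $\theta_j$ be the average of $\hat\mu_a(m_j)$ over $a\in A_j$, and let $\theta_{r+1}=\mu(o)$. Keeping the top arms cannot lower an average. Hence $\theta_{j+1}$ is at least the average of $\hat\mu_a(m_{j+1})$ over $A_j$, with equality for $j=r$.

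For $j\ge J$ the set $A_j$ does not contain $a^\star$, so $\theta_j-\theta_{j+1}\le D_j$. Also $\hat\mu_{a^\star}(m_J)\le\theta_J$. Therefore
$$\mu(a^\star)-\mu(o)\le\big(\mu(a^\star)-\hat\mu_{a^\star}(m_J)\big)+(\theta_J-\theta_{r+1})\le\sum_{j=J}^r(-\xi_{a^\star,j}+D_j).\qquad\square$$

The maxima in $D_j$ introduce a bias but do not increase the variance term. The bias is controlled by
$$B=\min\Bigg\{\sqrt{\frac{r\log(en)}{w_1}},\ \ \sum_{j=1}^r\sqrt{\frac{\log(en/b_j)}{w_j}}\Bigg\}.$$

**Lemma 1.** *For every schedule, with probability at least $1-\delta$,*
$$\mu(a^\star)-\mu(o)\le\frac{\sqrt{VL}+B}{\sqrt2}.$$
*Consequently, every $r$-round schedule gives*
$$N_r^{\rm el}(n,\epsilon,\delta)\le\frac{C(\sqrt{VL}+B)^2}{2\epsilon^2}+2n.\tag{3}$$

*Proof.* Put $\sigma_j=\sum_{m_j\le t<m_{j+1}}t^{-2}$. Then $\sum_{i\ge j}\sigma_i\le1/(m_j-1)\le1/w_j$. The weights $1+1/b_j$ are positive and nondecreasing, so summation by parts gives the first inequality below:
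$$\sum_{j}\Big(1+\frac1{b_j}\Big)\sigma_j\le V,\qquad\sum_j\sqrt{\sigma_j\log(en/b_j)}\le B.\tag{4}$$
The second follows from Cauchy–Schwarz for the first expression in $B$, and from $\sigma_j\le1/w_j$ for the other.

We now reveal the rewards backwards in time. Let $\mathcal G_t$ record, for each arm, the unordered multiset of its first $t$ rewards and the sequence of its later rewards. Let $\mathcal G_\infty$ be trivial. Given $\mathcal G_{t+1}$, the reward $X$ of pull $t+1$ of arm $a$ is uniform in that arm's multiset. Thus
$$\hat\mu_a(t)-\hat\mu_a(t+1)=\frac{\hat\mu_a(t+1)-X}t$$
is conditionally centered and lies in an interval of length $1/t$.

Write $\mathbb E_j$ for expectation given $\mathcal G_{m_{j+1}}$. Under this conditioning the variables $\xi_{a,j}$, $a\in A$, are independent and centered. Repeated use of Hoeffding's lemma gives
$$\log\mathbb E_je^{s\xi_{a,j}}\le s^2\sigma_j/8\qquad(s\in\mathbb R).$$
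For $j=r$ this is the usual bound for a sample mean, since $1/m_r\le\sigma_r$.

Fix $s>0$. If $\sigma_j=0$ then $U_j=0$, so suppose $\sigma_j>0$. Put $v=\sigma_j/b_j$ and $h=b_j\log(en/b_j)$. The maximum defining $D_j$ is over at most $e^h$ sets. For $u=s+\sqrt{8h/v}$, Jensen's inequality gives
$$\log\mathbb E_je^{sD_j}\le\frac su\log\mathbb E_je^{uD_j}\le\frac su\Big(h+\frac{u^2v}8\Big)\le\frac{s^2v}8+s\sqrt{\frac{hv}2}.$$
The variable $D_j$ does not involve $a^\star$, so it is conditionally independent of $\xi_{a^\star,j}$. Also $U_j$ is $\mathcal G_{m_j}$-measurable. Successive conditioning and (4) now yield
$$\log\mathbb E\exp\Big(s\sum_{j=1}^rU_j\Big)\le\frac{s^2V}8+\frac{sB}{\sqrt2}.$$

Since $\mathbb E_jU_j\ge0$, the sums $\sum_{j\ge J}U_j$ form a submartingale as $J$ decreases. Apply Doob's inequality to their exponentials with $s=4x/V$. This gives
$$\Pr\Big[\max_J\sum_{j\ge J}U_j>\frac B{\sqrt2}+x\Big]\le e^{-2x^2/V}.$$
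Taking $x=\sqrt{VL/2}$ and using Claim 1 proves the first statement.

For (3), multiply all the $w_j$ by $(\sqrt{VL}+B)^2/(2\epsilon^2)$. The error bound becomes $\epsilon$, and $C$ is multiplied by the same factor. $\square$

## 3 CHOOSING THE SCHEDULE

### 3.1 Any Number of Arms

When $\delta$ is small, the right side of (3) is governed by $CV$. The schedule minimizing this product makes one large cut, to about $\sqrt n$ arms, and then removes arms one at a time.

**Claim 2.** *For $n\le8$ we have $\kappa_n=2n$, attained in one round. For $n\ge8$, $\kappa_n$ is given by (1) and is attained by the following $m$-round schedule:*

- *cut to $m$ arms at $w=\sqrt{(1+1/m)/(n-m)}$;*
- *for $k=m,m-1,\dots,3$, cut from $k$ to $k-1$ arms at $w=1/\sqrt{k(k-1)}$;*
- *cut from two arms to one at $w=1/2$.*

*Moreover, $\kappa_n<2n$ for $n\ge9$, and $\kappa_n=n+\sqrt n\log n+O(\sqrt n)$.*

The proof is in Appendix A. With a fixed number of rounds we use a geometric schedule.

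**Claim 3.** *For fixed $r\ge2$ and $n\to\infty$, we have $\kappa_{n,r}\le n+(2r-1+o(1))\,n^{r/(2r-1)}$.*

*Proof.* Let $\rho=n^{1/(2r-1)}$. For $1\le j\le r$ take $w_j=\rho^{j-1}$ and $b_j=\lceil\rho^{r-j}\rceil$. Then $C\le n+(r-1+o(1))\rho^r$ and $V\le1+r\rho^{1-r}$. Multiply these bounds and use $n\rho^{1-r}=\rho^r$. $\square$

**Theorem 1.** *For all $n\ge2$, all finite $r\ge1$ and all $\epsilon,\delta\in(0,1)$, Scheduled Elimination with a suitable $r$-round schedule $(\epsilon,\delta)$-learns a best arm with sample complexity at most*
$$\frac{\kappa_{n,r}}{2\epsilon^2}\Big(\sqrt L+\sqrt{r\log(en)}\Big)^2+2n.$$
*For $r=\lfloor\sqrt n\rfloor$ we have $\kappa_{n,r}=\kappa_n$.*

*Proof.* Apply (3) to a minimizer in (2), using $B\le\sqrt{rV\log(en)}$. The last statement follows from Claim 2, since $m\le\sqrt n$. $\square$

### 3.2 Many Arms

When $n$ is large compared with $1/\delta$, the bias $B$ matters too. We keep it small by making the cuts more gradual at first.

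**Theorem 2.** *For every $\lambda>0$ there are $\delta_0$ and $n_0$ such that, for all $\delta<\delta_0$, $n>n_0$, $2\le r\le\infty$ and $\epsilon\in(0,1)$,*
$$N_r^{\rm el}(n,\epsilon,\delta)\le(1+\lambda)\frac n{2\epsilon^2}\Big(\sqrt L+\sqrt{\ell_r(n)}\Big)^2.$$

*Proof.* Write $\ell_j=\ell_j(n)$. Since $\ell_r=1$ for large $r$, we may assume that $r$ is finite. Fix a large constant $K$ and take
$$w_1=1,\qquad b_j=\Big\lceil\frac n{K^{3j}\ell_{r-j}}\Big\rceil,\qquad w_{j+1}=K^{2j}\ell_{r-j}\qquad(j\ge1).$$
End the schedule at the first $j$ with $b_j=1$. This happens by $j=r$, because $\ell_0=n$.

For large $n$ we have $b_1\ge n/(K^3\log n)\ge K$. Hence $V\le1+1/b_1+1/w_2\le1+2/K$.

Whenever $b_j\ge2$ and $j\ge1$, we have $b_jw_{j+1}\le2nK^{-j}$. Hence $C\le n\big(1+\frac2{K-1}\big)$.

Finally, $\log(en/b_j)\le1+3j\log K+\ell_{r-j+1}$. Hence
$$B\le\sqrt{\ell_r+1+3\log K}+\sum_{j\ge2}K^{1-j}\sqrt{2+3j\log K}\le\sqrt{\ell_r}+O_K(1).$$
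Substitute these bounds in (3). Choose $K$ large in terms of $\lambda$. Then choose $\delta_0$ small enough to absorb the terms $O_K(1)$ and $2n$. $\square$

## 4 LOWER BOUNDS

### 4.1 Drifting Rewards

We run the algorithm on rewards whose means drift in response to its choices. At the end we exhibit a fixed instance that explains the run well and on which the output is wrong.

A *signal rule* assigns a number $x_t$ to the $t$-th pull, as a function of the algorithm's random seed and the earlier rewards. In particular, $x_t$ may depend on the allocation of the whole current round. Let $a_t$ be the arm pulled. A *witness* for a run with output $o$ is a vector $y\in\mathbb R^A$ with $\max_ay_a-y_o\ge1$. Its *price* is $\sum_t(x_t-y_{a_t})^2$.

**Lemma 2.** *Fix $n$, $M$ and $\kappa>0$. Suppose an algorithm $(\epsilon,\delta)$-learns a best arm with sample complexity $T$. Suppose also that, under some signal rule with values in $[-M,M]$, every run has a witness in $[-M,M]^A$ of price at most $T/\kappa$. Then*
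$$T\ge(\kappa-o(1))\frac L{2\epsilon^2}\qquad\text{as }\epsilon,\delta\to0,$$
*where the error term is uniform over algorithms.*

*Proof.* Fix $\eta\in(0,1)$ and let $G=(\eta\mathbb Z\cap[-M-1,M+1])^A$. Round the coordinate $o$ of a witness down to the grid, and round its other coordinates strictly up. This gives $y\in G$ with
$$\max_ay_a-y_o>1,\qquad\sum_t(x_t-y_{a_t})^2\le T(\kappa^{-1/2}+\eta)^2.\tag{5}$$

Let $Q$ be the law of the run when pull $t$ is Bernoulli with mean $\frac12+\epsilon x_t$. For some fixed $y\in G$, the event $E$ that (5) holds has $Q(E)\ge1/|G|$. Let $P$ be the law of the run on the Bernoulli instance with means $\frac12+\epsilon y_a$. On $E$ the output is wrong for this instance, so $P(E)\le\delta$.

Under $Q$, the log-likelihood ratio $\log\frac{dQ}{dP}$ is the sum of the conditional Kullback–Leibler divergences of the pulls plus a centered martingale. For small $\epsilon$, the divergence of pull $t$ is at most $(2+\eta)\epsilon^2(x_t-y_{a_t})^2$. The martingale has increments $O_M(\epsilon)$, so its variance is at most $C_MT\epsilon^2$ for a constant $C_M$.

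By Chebyshev's inequality, the martingale is at most $\sqrt{2|G|C_MT\epsilon^2}$ on a subset of $E$ of $Q$-probability at least $1/(2|G|)$. Changing measure on this subset gives
$$L\le\log(2|G|)+(2+\eta)(\kappa^{-1/2}+\eta)^2T\epsilon^2+\sqrt{2|G|C_MT\epsilon^2}.$$
We may assume $T\epsilon^2\le\kappa L$, and then the first and last terms are $o(L)$. Since $\eta$ is arbitrary, the lemma follows. $\square$

**Computing prices.** The *scatter* of an arm is the sum of squared deviations of its signals from their average. If arm $a$ ends with $W_a$ pulls and average signal $\theta_a$, then the price of $y$ is
$$\text{total scatter}+\sum_aW_a(\theta_a-y_a)^2.\tag{6}$$
An arm not yet pulled has average $0$ by convention.

Suppose a round takes an arm with average $\theta$ from $w$ to $w'>w$ pulls. To *lower it by $d$* means to give all the new pulls the signal $\theta-dw'/(w'-w)$. Its average becomes $\theta-d$, and its scatter increases by
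$$d^2\,\frac{ww'}{w'-w}.\tag{7}$$

### 4.2 Elimination Algorithms

Against an elimination algorithm we give all survivors the same signal and lower them together.

**Theorem 3.** *For every $n\ge2$ and $1\le r\le\infty$,*
$$\lim_{\epsilon,\delta\to0}\frac{2\epsilon^2N_r^{\rm el}(n,\epsilon,\delta)}{L}=\kappa_{n,r}.$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take an $r$-round elimination algorithm with sample complexity $T$, and put $c=T/\kappa_{n,r}$.

On each run, merge all rounds up to the first discard into one, and call it round 1. The run then traces out a schedule $(b,w)$ with some number $q\le r$ of rounds and with $C\le T$. Write
$$V=\sum_{j=0}^qv_j,\qquad v_0=\frac1{w_1},\qquad v_j=\frac1{b_j}\Big(\frac1{w_j}-\frac1{w_{j+1}}\Big)\quad(1\le j\le q).$$
By (2), $cV\ge1$ on every run. Define successively
$$d_j=\min\Big\{cv_j,\ 1-\sum_{i<j}d_i\Big\}\qquad(0\le j\le q).$$
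These numbers are nonnegative and sum to $1$.

The signal rule uses the signal $0$ until the first discard. In round $j+1$, for $1\le j<q$, it lowers every survivor by $d_j$. The rule is valid because $d_j$ is determined once the algorithm has chosen the batch for round $j+1$. By (7), this round adds $d_j^2/v_j$ to the total scatter.

The signals are bounded. If $c\ge w_1$, then $d_0=1$ and they are all $0$. Otherwise the averages stay in $[-1,0]$, and a signal in round $j+1$ differs from the preceding average by at most $c/(b_jw_j)<1$.

To build a witness, choose an arm $a$ discarded in round 1. Set $y_a=d_0$ and $y_o=-\sum_{j=1}^qd_j$, and give every other arm its final average signal. Then $y_a-y_o=1$. By (6), the price is
$$w_1d_0^2+\sum_{j=1}^{q-1}\frac{d_j^2}{v_j}+w_qd_q^2=\sum_{j=0}^q\frac{d_j^2}{v_j}\le c\sum_{j=0}^qd_j=c.$$
Lemma 2 with $M=2$ completes the proof. $\square$

### 4.3 All Algorithms with a Fixed Number of Rounds

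A general algorithm may sample unevenly and may return to arms it has set aside. It still has to estimate its output precisely. With few rounds, the number of pulls of that arm must therefore grow by large factors. We lower an arm whenever this happens.

**Theorem 4.** *Fix $r\ge2$. As $n\to\infty$, each of the quantities*
$$\liminf_{\epsilon,\delta\to0}\frac{2\epsilon^2N_r(n,\epsilon,\delta)}L,\qquad\limsup_{\epsilon,\delta\to0}\frac{2\epsilon^2N_r(n,\epsilon,\delta)}L,\qquad\kappa_{n,r}$$
*equals $n+(2r-1+o(1))\,n^{r/(2r-1)}$.*

*Proof.* By Theorem 1 and Claim 3, it suffices to bound the first quantity from below. Fix $\zeta\in(0,1)$ and put
$$R=2r-1,\qquad\gamma=n^{-(r-1)/R},\qquad\kappa=n\big(1+(R-\zeta)\gamma\big).$$
Note that $\gamma\to0$, that $n^{-1/2}=o(\gamma)$, and that $n\gamma=n^{r/R}$. Choose $\eta\in(0,\frac12)$ with $(1-\eta)^2R>R-\zeta$. Let $n$ be large in terms of $r,\zeta,\eta$.

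Take an $r$-round algorithm with sample complexity $T$. Measure numbers of pulls, scatter and prices in units of $T/\kappa$. Let $W_{a,j}$, the *weight* of arm $a$, be its number of pulls through round $j$ in these units. Thus $\sum_aW_{a,r}\le\kappa$. By Lemma 2, it suffices to find a bounded signal rule under which every run has a bounded witness of price at most $1$.

*The signal rule.* Put
$$\widetilde W_{a,j}=\max\{W_{a,j},1+\eta\},\qquad\rho_{a,j}=\widetilde W_{a,j}/\widetilde W_{a,j-1}\quad(j\ge2).$$
Call $a$ *early* if $W_{a,1}>1+\eta$. Early arms always receive the signal $-1$. Every other arm starts at $0$, and it *jumps* in round $j\ge2$ if $\rho_{a,j}\ge1/\eta$. When it jumps we lower it by $(1-\eta)^2\sqrt{\rho_{a,j}/n}$. In its other rounds it receives its current average. Since $\rho_{a,j}\le2n$, all signals are $O(r)$ in absolute value.

*The scatter.* At a jump, $W_{a,j-1}\le W_{a,j}/\rho_{a,j}\le\eta W_{a,j}$. By (7), the jump adds at most $(1-\eta)^3W_{a,j}/n$ to the scatter. The weights of an arm at successive jumps grow by factors of at least $1/\eta$. So if $H$ is the total final weight of the arms that ever jump, the total scatter $E$ satisfies
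$$E\le(1-\eta)^2H/n.$$

*A lightly sampled arm.* Let $i$ be an arm of least final weight among those other than $o$, and call this weight $w$. Then $w\le\kappa/(n-1)<1+\eta$. So $i$ is not early and never jumps, and its average signal is $0$.

An arm that jumps has final weight $W\ge w/\eta$, and hence $W\ge w+(1-\eta)W$. Summing the weights gives $\kappa\ge(n-1)w+(1-\eta)H$. Therefore
$$w+\frac E{1-\eta}\le\frac\kappa{n-1}=1+(R-\zeta)\gamma+o(\gamma).\tag{8}$$

*The output arm.* Let $-D$ be the final average signal of $o$, and put
$$D'=\min\{D,R\gamma\},\qquad v=\min\{1/\widetilde W_{o,r},R\gamma\}.$$
We claim that
$$2D'+v\ge(1-\eta)^2R\gamma-o(\gamma).\tag{9}$$
This is immediate if either minimum equals $R\gamma$, which covers the case that $o$ is early. Otherwise $\widetilde W_{o,r}=(1+\eta)\prod_{j=2}^r\rho_{o,j}$. In a round without a jump, $\sqrt{\rho_{o,j}/n}\le(\eta n)^{-1/2}=o(\gamma)$. Hence
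$$2D'+v\ge(1-\eta)^2\Bigg(2\sum_{j=2}^r\sqrt{\frac{\rho_{o,j}}n}+\prod_{j=2}^r\frac1{\rho_{o,j}}\Bigg)-o(\gamma).$$
Counting each square root twice, the bracket is a sum of $R$ terms whose product is $n^{-(r-1)}$. By the arithmetic–geometric mean inequality it is at least $R\gamma$. This proves (9).

*The witness.* Set $y_i=1-D'-v$ and $y_o=-D-v$, and give every other arm its final average signal. Then $y_i-y_o\ge1$. Since $D'+v=O(\gamma)$, we have $(1-D'-v)^2\ge1-\eta$. By (6) and (8), the price is
$$E+w(1-D'-v)^2+W_{o,r}v^2\le\frac\kappa{n-1}(1-D'-v)^2+v=1+(R-\zeta)\gamma-(2D'+v)+o(\gamma).$$
All error terms are uniform over runs and algorithms. By (9) and the choice of $\eta$, the price is at most $1$ for large $n$. Since $\zeta$ was arbitrary, the theorem follows. $\square$

### 4.4 All Algorithms with Many Arms

Theorems 3 and 4 let $\delta$ tend to zero before $n$ grows. Our last bound places no condition on their relative sizes, and it matches Theorem 2. Its proof is in Appendix B.

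**Theorem 5.** *For every $\lambda>0$ there are $\epsilon_0,\delta_0,n_0$ such that, for all $\epsilon<\epsilon_0$, $\delta<\delta_0$, $n>n_0$ and $2\le r\le\infty$,*
$$N_r(n,\epsilon,\delta)\ge(1-\lambda)\frac n{2\epsilon^2}\Big(\sqrt L+\sqrt{\ell_r(n)}\Big)^2.$$

## A The Optimal Schedule

*Proof of Claim 2.* Rounds after only one arm remains leave $V$ unchanged and can only add cost, so we omit them. For $2\le k\le n$, let $u_k$ be the value of $w$ at which the number of survivors first falls below $k$. Then $u_2\ge\dots\ge u_n>0$, and every such sequence comes from a schedule. Summation by parts gives
$$C=\sum_{k=2}^nc_ku_k,\qquad V=\sum_{k=2}^n\frac{a_k}{u_k}.$$
Here $c_2=2$ and $c_k=1$ for $k>2$, while $a_k=\frac1{k(k-1)}$ for $k<n$ and $a_n=\frac n{n-1}$. Optimizing a common scale factor shows that $2\sqrt{\kappa_n}=\min(C+V)$.

Consider a block $I=\{p,\dots,n\}$. Put $a_I=\sum_{k\in I}a_k$, $c_I=\sum_{k\in I}c_k$ and $z=\sqrt{a_I/c_I}$. Suppose that
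$$a_k/c_k\le z^2\qquad\text{for all }k\in I\setminus\{n\}.\tag{10}$$
Using $1/u\ge2/z-u/z^2$ and $\sum_{k\in I}(c_k-a_k/z^2)=0$, we obtain
$$\sum_{k\in I}\Big(c_ku_k+\frac{a_k}{u_k}\Big)\ge\frac{2a_I}z+\sum_{k\in I}\Big(c_k-\frac{a_k}{z^2}\Big)(u_k-u_n)\ge2\sqrt{a_Ic_I}.$$
Equality holds when $u_k=z$ throughout $I$.

For $n\le8$ take $I=\{2,\dots,n\}$. Then $a_I=2$, $c_I=n$ and $z^2\ge\frac14$, so (10) holds. Thus $\kappa_n=2n$, attained by a constant sequence.

For $n\ge8$ take $I=\{m+1,\dots,n\}$. Now $a_I=1+1/m$ and $c_I=n-m$. Condition (10) reduces to $n+1\le(m+1)(m+2)$, which holds by the choice of $m$. Each term with $k\le m$ is at least $2\sqrt{a_kc_k}$, with equality at $u_2=\frac12$ and at $u_k=1/\sqrt{k(k-1)}$ for $k\ge3$.

These values decrease in $k$, so they are feasible provided $u_m\ge z$. For $m=2$ this condition is $n\ge8$, and for $m\ge3$ it is $m(m+1)\le n+1$. This proves (1) and the optimality of the stated schedule.

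For $n\ge9$ the minimizer is not constant. Since $C+V$ is strictly convex in $u$, it follows that $\kappa_n<2n$.

Finally, $m=\sqrt n+O(1)$ gives $(n-m)(1+1/m)=n+O(1)$. The sum in (1) is $\frac12\log n+O(1)$. Squaring gives $\kappa_n=n+\sqrt n\log n+O(\sqrt n)$. $\square$

## B The Lower Bound for Many Arms

Let $p_0=\frac12(1-\epsilon-\epsilon^2)$ and $p_1=1-p_0$, so that $p_1-p_0>\epsilon$. Put $h=\log(p_1/p_0)=(2+o(1))\epsilon$.

A *test* flips a coin a bounded number of times, in rounds, and then accepts or rejects. It may use a random seed. Let $P_i$ be its law when the bias is $p_i$. Its *cost* is $c=\frac{h^2}2\,\mathbb E_0[\text{number of flips}]$.

**Lemma 3.** *If a $q$-round test of cost $c$ has $P_0[\text{accept}]\le\beta\le1$ and $P_1[\text{accept}]\ge\frac12$, then $\ell_q(1/\beta)\le16(2c+1)$.*

*Proof.* Let $Z_j$ be the likelihood ratio $dP_1/dP_0$ after round $j$, with $Z_0=1$. Let $t_j$ be $h^2$ times the number of flips in round $j$. Each of the following events has $P_1$-probability at most $\frac18$.

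- *For some $j$, $\log Z_j>t_1+\dots+t_j+\log8$.* Under $P_1$ the likelihood ratio of one flip has mean $2\cosh h-1\le e^{h^2}$. So $Z_je^{-t_1-\dots-t_j}$ is a nonnegative supermartingale, and the maximal inequality applies.
- *$\sum_jt_j/Z_{j-1}>16c$.* The $P_1$-expectation of this sum is $\mathbb E_0\sum_jt_j=2c$, and Markov's inequality applies.
- *The test accepts and $Z_q<1/(8\beta)$.* This follows by changing measure to $P_0$.

Some accepting run therefore avoids all three events. On this run put $M_j=\max_{i\le j}Z_i\ge1$ and $K=8(2c+1)$. Then
$$\log M_j\le16cM_{j-1}+\log8\le KM_{j-1}.$$
Since $\log(2K)\le K$, it follows that $\log(2KM_j)\le2KM_{j-1}$. Also $2KM_q\ge1/\beta$. Taking logarithms $q$ times gives $\ell_q(1/\beta)\le2KM_0=2K$. $\square$

**Lemma 4.** *Let $E$ be an event determined by $m$ flips, with $P_0(E)\le\beta\le\frac12$ and $P_1(E^c)\le\alpha\le\frac12$. Then*
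$$h\sqrt{m/2}\ge\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}-2\sqrt2.$$

*Proof.* By continuity, some bias $p\in[p_0,p_1]$ has a law $Q$ with $Q(E)=\frac12$. Put
$$x_i=\sqrt m\,\Big|\log\frac p{1-p}-\log\frac{p_i}{1-p_i}\Big|,\qquad\text{so that}\quad x_0+x_1=2h\sqrt m.$$
The second derivative of $s\mapsto\log(1+e^s)$ is at most $\frac14$. So under $Q$, the variable $\log(dQ/dP_i)$ has mean at most $x_i^2/8$ and variance at most $x_i^2/4$. By Chebyshev's inequality it is at most $x_i^2/8+x_i$ with probability at least $\frac34$.

Thus any event $F$ with $Q(F)=\frac12$ satisfies
$$\log\frac1{P_i(F)}\le\frac{x_i^2}8+x_i+\log4\le\Big(\frac{x_i}{\sqrt8}+\sqrt2\Big)^2.$$
Apply this to $E$ with $i=0$ and to $E^c$ with $i=1$, and add the square roots. $\square$

*Proof of Theorem 5.* Take an $r$-round algorithm with sample complexity $T$, and build a test as follows. Place the coin at a uniformly random arm, simulate all other arms with bias $p_0$, and accept if the algorithm outputs the coin.

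Under $P_0$ the algorithm's run is independent of the coin's position. Under $P_1$ the coin is the only $\epsilon$-best arm. Hence
$$P_0[\text{accept}]=\frac1n,\qquad P_1[\text{reject}]\le\delta,\qquad c\le\frac{h^2T}{2n}.$$
Write $\ell=\ell_r(n)$ and $S=(\sqrt L+\sqrt\ell)^2$, and fix $\gamma\in(0,\frac12)$. It suffices to prove $c\ge(1-2\gamma-o(1))S$ as $n\to\infty$ and $\delta\to0$, uniformly in $r$. We may assume $c\le S$.

*Case 1: $\ell\le\gamma^2L$.* One flip has Kullback–Leibler divergence $h\tanh(h/2)\le h^2/2$. The chain rule and data processing give $c\ge(1-\frac1n)L-\log2$. This suffices, since $S\le(1+\gamma)^2L$.

*Case 2: $\ell>\gamma^2L$.* Now $\ell\to\infty$, the number $r$ is finite, and $S\le4\ell/\gamma^2$. Also $e^\ell=\ell_{r-1}(n)\le\sqrt n$.

Condition on the seed and the flips of the first round. What remains is an $(r-1)$-round test. Let $c'$ be its cost and $\beta'$ its probability of accepting under $P_0$. Then $\mathbb E_0c'\le c$ and $\mathbb E_0\beta'=1/n$.

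Let $E$ be the event that this remaining test accepts with probability at least $\frac12$ under $P_1$. Then $P_1(E^c)\le2\delta$. On $E$, either $\beta'>n^{-1/2}$, or Lemma 3 gives
$$16(2c'+1)\ge\ell_{r-1}(\sqrt n)\ge\tfrac12\ell_{r-1}(n)=\tfrac12e^\ell.$$
The middle inequality follows by induction from $\max\{1,\log(x/2)\}\ge\frac12\max\{1,\log x\}$. By Markov's inequality,
$$P_0(E)\le n^{-1/2}+32(2c+1)e^{-\ell}\le33(2S+1)e^{-\ell}=:\beta.$$
Note that $\log(1/\beta)=(1-o(1))\ell$.

Given the seed, the first round has a fixed number $m$ of flips. By Markov's inequality again, for a set of seeds of probability at least $1-2\gamma$, we have both $P_0(E\mid\text{seed})\le\beta/\gamma$ and $P_1(E^c\mid\text{seed})\le2\delta/\gamma$. For each such seed, Lemma 4 gives $mh^2/2\ge(1-o(1))S$. Averaging over seeds yields $c\ge(1-2\gamma-o(1))S$. $\square$
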